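# How Small Can the Batch Be for Muon and Sign Descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon and sign descent apply a nonlinear map to an average of noisy gradients. This creates an error floor that no learning rate removes. With batch size $B$ and momentum $\beta$, existing analyses bound the floor by $b^{-1/2}$, where $b=B/(1-\beta)$. For bounded noise, the classical counterexample gives only $b^{-1}$. We determine the exact order for every model with at least two layers, and it is neither of these. Under bounded noise, reaching gradient norm $\varepsilon$ on all smooth objectives is possible precisely when $b$ is at least of order $\varepsilon^{-2+2/(k+2)}$. For sign descent $k=1$, which gives $\varepsilon^{-4/3}$. For Muon with layers of rank up to $n$, the integer $k=2\log_2 n+O(1)$ is given by the Radon–Hurwitz numbers. We obtain matching bounds under every moment condition of order $p\ge2$.

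The proof replaces the momentum noise by a Gaussian matrix, with an error that does not depend on its covariance. It then finds how flat the nuclear norm can be after Gaussian averaging. This step combines Adams' computation of the K-theory of projective spaces with an induction on scales.

## 1 Introduction

Muon [13] trains a model whose parameter $W$ is a list of matrices, one for each layer. To minimize $f(W)=\mathbb E F(W;\omega)$, it starts from $M_{-1}=0$ and runs

$$
M_t=\beta M_{t-1}+\frac{1-\beta}{B}\sum_{i=1}^B\nabla F(W_t;\omega_{t,i}),\qquad W_{t+1}=W_t-\eta\,\mathrm{msign}(M_t). \tag{1}
$$

The samples are i.i.d. The map $\mathrm{msign}$ sends each layer, with compact singular value decomposition $U\Sigma V^T$, to $UV^T$. With $1\times1$ layers, (1) is Signum, and it is signSGD if also $\beta=0$ [3]. With vector layers it is layerwise normalized SGD.

The update is biased, and the bias is controlled by the *effective batch size* $b=B/(1-\beta)$. For noise of size $\sigma$, the standard guarantees on the gradient norm contain a term $\sigma/\sqrt b$ [3, 6, 14, 17, 18]. They therefore ask for $b\gtrsim\varepsilon^{-2}$. Hazan, Levy and Shalev-Shwartz [10] showed that normalized SGD needs batches of order $\varepsilon^{-1}$ even when gradients are bounded, and they posed the gap between $\varepsilon^{-1}$ and $\varepsilon^{-2}$ as an open question. Their example is one-dimensional, so the same gap arises for every method of the form (1).

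> *What is the smallest effective batch size at which Muon and sign descent reach a given accuracy?*

We answer this question for smooth objectives. The exponent lies strictly between the two known values and depends on the shapes of the layers.

### 1.1 Skewed Noise and Flat Directions of the Nuclear Norm

Write the momentum as $g+Z$, where $g$ is the gradient and the noise $Z$ has size $s=\sigma/\sqrt b$. Since $\mathrm{msign}$ is a subgradient of the nuclear norm, the first-order progress per unit step is at least

$$\mathbb E\|g+Z\|_*-\mathbb E\|Z\|_*.$$

For bounded noise, replacing $Z$ by a Gaussian $G$ changes this quantity by $O(\sigma/b)$. The Gaussian quantity is nonnegative, and the issue is how quickly it grows with $g$.

For a scalar $g=a\ll s$, it grows as $a^2/s$. Matrices can be flatter. If

$$g=aI_2,\qquad G=\begin{pmatrix}z_1&z_2\\z_2&-z_1\end{pmatrix},$$

then $\|g+G\|_*=2\max(a,\|z\|)$, and the growth is only $a^3/s^2$. With $k$ anticommuting symmetric matrices it is $a^{k+1}/s^k$. A little skewed noise elsewhere in the model outweighs this progress until $a^{k+1}/s^k\approx\sigma/b$. Most of our work goes into showing that no Gaussian matrix is flatter than these examples.

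### 1.2 Main Contributions

**A smaller error floor:** We prove a finite-time bound for (1) whose floor is polynomially smaller than $\sigma/\sqrt b$ whenever the noise has more than two moments. The noise may be asymmetric, degenerate and dependent on the iterate.

**A matching lower bound:** We construct a smooth convex problem on which the gradient norm stays at the order of this floor and the loss diverges. This happens for every constant learning rate and every nonincreasing, nonsummable schedule.

**Sharp growth of the nuclear norm under Gaussian noise:** We find the best exponent in a lower bound on $\mathbb E\|g+G\|_*-\mathbb E\|G\|_*$ that holds uniformly over covariances.

## 2 Related Literature

**Upper bounds.** The floor $\sigma/\sqrt b$ appears for sign descent in [3], for normalized momentum in [6], and for Muon in [14, 18]. Shulgin et al. [17] derive hyperparameter scaling laws from a bound containing it. For signSGD the floor disappears under symmetric unimodal noise [4]. The closest earlier idea is due to Safaryan and Richtárik [16, Lemma 3]. They give a Berry–Esseen condition on the batch size under which a coordinate has the correct sign with probability above one half. That condition depends on the current gradient coordinate and does not address matrices.

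**Lower bounds.** Noise with rare large values is the mechanism in [10], and our lower bound uses it in one coordinate. The open question in [10] concerns Euclidean normalization of quasi-convex losses. We treat its counterpart for (1) on smooth objectives. Hübler, Fatkhullin and He [11] prove tight bounds for normalized SGD with $p\le2$ moments. Tao et al. [19] obtain complexity lower bounds for Muon by embedding hard instances for sign descent. For $p>2$, diagonal instances cannot give our lower bound for matrix layers, because on them Muon is Signum, whose floor we show to be smaller.

**Gaussian approximation.** Haque, Wang, Zhang and Maguluri [9] split a stochastic recursion into a weighted i.i.d. sum and a residual, and approximate the sum by a Gaussian in Wasserstein-1 distance. We use this technique for the momentum. Their bound has a logarithmic factor and depends on the inverse covariance. A covariance-free bound for equal weights, also with a logarithmic factor, is in [7]. For convex test functions we avoid both losses, using Lindeberg's method with an induction as in Bolthausen [5].

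**Spaces of invertible matrices.** The anticommuting matrices are due to Hurwitz [12] and Radon [15]. Adams' solution of the vector field problem [1] was applied to spaces of invertible symmetric matrices in [2] and to eigenvalue crossings in [8]. We need a quantitative statement that also covers singular and nearly singular families.

## 3 Problem Setup

The parameter space is $\mathcal W=\prod_{i=1}^{\ell}\mathbb R^{m_i\times n_i}$, and $n=\max_i\min(m_i,n_i)$. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm and $\|\cdot\|_*$ for the sum of the nuclear norms of the layers. Unless stated otherwise, $c,C>0$ depend only on the layer shapes. Throughout, $B\ge1$ and $\beta\in[0,1)$.

**Assumption 1.** The gap $\Delta=f(W_0)-\inf f$ is finite. For all $W,W'$, we have $\mathbb E\nabla F(W;\omega)=\nabla f(W)$ and
$$\mathbb E\|\nabla F(W;\omega)-\nabla F(W';\omega)\|\le L\|W-W'\|.$$

*Remark.* This implies that $f$ is $L$-smooth. It also keeps the noise law nearly constant over one momentum window.

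**Assumption 2.** For some $p\in[2,\infty]$ and $\sigma>0$, the $L^p$ norm of $\|\nabla F(W;\omega)-\nabla f(W)\|$ is at most $\sigma$ for every $W$.

Let $\varphi(j)$ be the number of integers in $\{1,\dots,j\}$ congruent to $0,1,2$ or $4$ modulo $8$. Define

$$
k=k(n)=\min\{j\ge1:\ 2^{1+\varphi(j-1)}>n\},\qquad \kappa=\frac12+\frac{1/2-1/p}{k+1}. \tag{2}
$$

One has $k(16n)=k(n)+8$, so $k(n)=2\log_2n+O(1)$. We also set

$$s=\sigma b^{-1/2},\qquad \lambda=\sigma b^{-(1-1/p)}.$$

Then $\lambda\le(\lambda s^k)^{1/(k+1)}=\sigma b^{-\kappa}\le s$.

## 4 The Error Floor of Muon

**Theorem 1.** *Let Assumptions 1 and 2 hold. Put $\tau=\lceil\log(eb)/(1-\beta)\rceil$ and $R=\Delta/(\eta T)+L\eta\tau$. For every $\eta>0$ and $T\ge\tau$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|\le C\Big(\sigma b^{-\kappa}+(Rs^k)^{1/(k+1)}+R\Big).
$$

The proof is in Appendix A.1. The last two terms vanish as $T\to\infty$ if $\eta=T^{-1/2}$. The first is the floor. For $p=2$ it has the known order $\sigma/\sqrt b$, and for every $p>2$ it is of smaller order.

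### 4.1 Lower bound on the error floor

**Theorem 2.** *Suppose that $\ell\ge2$, or that $n$ is not a power of two. For all $B,\beta,p,\sigma$ and $L>0$, there is a problem with convex sample losses that satisfies Assumptions 1 and 2 and has the following property. From any $W_0$, and for any nonincreasing learning rates with $\sum_t\eta_t=\infty$, almost surely*

$$f(W_t)\to\infty\qquad\text{and}\qquad\liminf_{t\to\infty}\|\nabla f(W_t)\|\ge \frac{c}{\sqrt k}\,\sigma b^{-\kappa}.$$

*Here $c>0$ is an absolute constant.*

The proof is in Appendix A.2. To combine the two theorems, define the worst-case floor

$$\mathcal E(B,\beta)=\sup\ \inf_{\eta>0}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|.$$

The supremum is over problems satisfying Assumptions 1 and 2 with the given $p$ and $\sigma$.

**Corollary 3.** *If $\ell\ge2$, or $n$ is not a power of two, then $\mathcal E(B,\beta)=\Theta(\sigma b^{-\kappa})$, uniformly in $B$ and $\beta$.*

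## 5 Applications

### 5.1 Minimal batch size and momentum

By Corollary 3, an effective batch size of order $(\sigma/\varepsilon)^{1/\kappa}$ is necessary and sufficient for accuracy $\varepsilon$. Up to constants, batch size and momentum matter only through $B/(1-\beta)$. For bounded noise, $1/\kappa=2-2/(k+2)$ takes the following values.

| $n$ | 1 | 2–3 | 4–7 | 8–15 | 16–31 | 32–63 | 64–127 | 128–255 | 4096 |
|---|---|---|---|---|---|---|---|---|---|
| $k$ | 1 | 2 | 3 | 5 | 9 | 10 | 11 | 13 | 25 |
| $1/\kappa$ | 4/3 | 3/2 | 8/5 | 12/7 | 20/11 | 11/6 | 24/13 | 28/15 | 52/27 |

In the worst case, Muon therefore needs polynomially larger batches than Signum on the same parameter space.

### 5.2 Sample complexity of sign descent

Let $k=1$ and $C(\sigma/\varepsilon)^{1/\kappa}\le b\le(\sigma/\varepsilon)^2$. Take $\eta=\sqrt{\Delta/(L\tau T)}$, so that $R=2\sqrt{L\Delta\tau/T}$. Theorem 1 gives accuracy $\varepsilon$ once $R\le c\varepsilon^2/s$. Since $B\tau\le2b\log(eb)$, it suffices to use

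$$BT=O\big((b+L\Delta\sigma^2\varepsilon^{-4})\log(eb)\big)$$

samples. Up to a logarithm, sign descent keeps its large-batch sample complexity all the way down to the minimal batch size.

## 6 Gaussian Matrices and Their Connection to Muon

Theorem 1 rests on two results about random matrices. The first replaces the momentum noise by a Gaussian.

**Proposition 4.** *Let $\zeta_i\in\mathcal W$ be i.i.d. and centered, with $L^p$ norm at most $\sigma$. Let $Z=\sum_iw_i\zeta_i$ be a finite sum with $0\le w_i\le1/b$ and $\sum_iw_i\le1$. There is a centered Gaussian $G$ with $\mathbb E\|G\|^2\le s^2$ such that*
$$|\mathbb E\Phi(Z)-\mathbb E\Phi(G)|\le C\lambda$$
*for every convex $1$-Lipschitz function $\Phi$.*

The second bounds the progress under Gaussian noise. Let $\psi(u)=\min(u,u^{k+1}/s^k)$.

**Theorem 5.** *For every $g\in\mathcal W$ and every centered Gaussian $G\in\mathcal W$ with $\mathbb E\|G\|^2\le s^2$,*
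$$\mathbb E\|g+G\|_*-\mathbb E\|G\|_*\ge c\,\psi(\|g\|).$$

We deduce it from a deterministic inequality of Borsuk–Ulam type. Give $S^k$ its geodesic distance and uniform probability measure. For a symmetric matrix $X$, write $|X|=(X^2)^{1/2}$ and $X^\pm=(|X|\pm X)/2$.

**Theorem 6.** *Let $g$ be a real symmetric $d\times d$ matrix with $\|g\|_{\rm op}=\lambda_{\max}(g)=1$ and at most $n$ positive eigenvalues. Let $k=k(n)$. Let $H$ be a $1$-Lipschitz map from $S^k$ to the symmetric $d\times d$ matrices with $H(-x)=-H(x)$. For $\rho\in(0,1]$, put*
$$h(x)=\operatorname{tr}|H(x)+\rho g|+\operatorname{tr}|H(x)-\rho g|-2\operatorname{tr}|H(x)|\ \ge0.$$
*Then $\int_{S^k}h\ge c_0\rho^{k+1}$, where $c_0>0$ depends only on $d$ and $n$.*

## 7 Proof Sketch

### 7.1 From Muon to a Gaussian matrix

We freeze the iterate over the last $\tau$ steps. The momentum is then the gradient, plus a weighted i.i.d. sum, plus a residual. Although $\mathrm{msign}$ is discontinuous, the lower bound on progress from Section 1.1 is a difference of convex Lipschitz functions. We can therefore drop the residual and apply Proposition 4.

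### 7.2 From a Gaussian matrix to a sphere

If $G_0,\dots,G_k$ are independent copies of $G$, then $\sum_ix_iG_i$ has the law of $G$ for every $x\in S^k$. A Gaussian expectation is thus an average over an odd family of matrices, to which Theorem 6 applies.

### 7.3 The topological obstruction

Where $h$ is small, $g$ nearly splits into two orthogonal parts, and the map $x\mapsto-x$ exchanges them. If $\int h\ll\rho^{k+1}$, this splitting exists on a whole equator. By Adams' theorem, the resulting vector bundle is not stably trivial, so it cannot extend over a hemisphere.

To obtain the sharp exponent, we follow this obstruction into smaller and smaller boxes. In each box, the part of $H$ with large eigenvalues is nearly constant and can be discarded. For the remaining part, a weaker bound on $h$ is enough to give the splitting. Near scale $\rho$ that bound holds throughout the box, which leaves no room for the obstruction.

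## 8 Conclusion and Future Work

We determined the worst-case error floor of Muon and sign descent as a function of batch size, momentum and the moments of the noise. Three questions remain.

1. **Dependence on dimension.** The lower bound loses only a factor of order $\sqrt k$. The constant in Theorem 1 depends on the layer shapes, and our proof gives no useful estimate of it.
2. **A single layer whose rank is a power of two.** For $\ell=1$ and $n=2^j\ge2$, our construction works with $k(n-1)$ in place of $k(n)$. The bounds then do not match for $p>2$. Theorem 2 also excludes a single vector layer.
3. **Practical variants.** We analyze the exact polar factor without weight decay. A fixed number of Newton–Schulz steps may give a different exponent.

## Appendix A. Proof of the Main Results

### A.1 Proof of Theorem 1

Put $\alpha=1-\beta$ and $O_t=\mathrm{msign}(M_t)$. Then $\|O_t\|\le C$, and $O_t$ is a subgradient of $\|\cdot\|_*$ at $M_t$. Hence

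$$\langle\nabla f(W_t),O_t\rangle\ge\|M_t\|_*-\|M_t-\nabla f(W_t)\|_*. \tag{3}$$

Let $e_t=M_{t-1}-\nabla f(W_t)$, and let $\bar\zeta_t$ be the noise of batch $t$. From
$$e_{t+1}=\beta e_t+\alpha\bar\zeta_t+\nabla f(W_t)-\nabla f(W_{t+1})$$
we get $\mathbb E\|e_t\|\le\beta^t\|\nabla f(W_0)\|+\sigma+CL\eta/\alpha$.

Fix $t\ge\tau$. Set $Y=W_{t-\tau}$, $g=\nabla f(Y)$ and
$$Z=\frac\alpha B\sum_{j=0}^\tau\sum_{i=1}^B\beta^j\big(\nabla F(Y;\omega_{t-j,i})-g\big).$$
Then
$$M_t-g-Z=\frac\alpha B\sum_{j=0}^\tau\sum_{i=1}^B\beta^j\big(\nabla F(W_{t-j};\omega_{t-j,i})-\nabla F(Y;\omega_{t-j,i})\big)+\beta^{\tau+1}e_{t-\tau}.$$
Each $\omega_{t-j,i}$ is independent of $(W_{t-j},Y)$, and $\|W_{t-j}-Y\|\le C\eta\tau$. Also $\beta^\tau\le1/b$ and $1/\alpha\le\tau$. Assumption 1 therefore gives
$$\mathbb E\|M_t-g-Z\|+\mathbb E\|\nabla f(W_t)-g\|\le CL\eta\tau+\lambda+\beta^t\|\nabla f(W_0)\|.$$

Conditionally on $Y$, Proposition 4 applies to $Z$. Apply it to the convex Lipschitz functions $\|g+\cdot\|_*$ and $\|\cdot\|_*$, and then use Theorem 5. By (3),
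$$\mathbb E\langle\nabla f(W_t),O_t\rangle\ge c\,\mathbb E\psi(\|\nabla f(W_{t-\tau})\|)-C\big(\lambda+L\eta\tau+\beta^t\|\nabla f(W_0)\|\big).$$

Now sum the descent inequality
$$f(W_{t+1})\le f(W_t)-\eta\langle\nabla f(W_t),O_t\rangle+CL\eta^2$$
over $\tau\le t<\tau+T$. Smoothness gives $\|\nabla f(W_0)\|\le\sqrt{2L\Delta}$. Hence $f(W_\tau)-\inf f\le2\Delta+CL\eta^2\tau^2$. Since $T\ge\tau$, we also have $\|\nabla f(W_0)\|/(\alpha T)\le R$. We obtain
$$\frac1T\sum_{t<T}\mathbb E\psi(\|\nabla f(W_t)\|)\le K:=C(\lambda+R).$$

For all $u\ge0$ and $a>0$, we have $u\le a+(1+(s/a)^k)\psi(u)$. Taking $a=(Ks^k)^{1/(k+1)}$ bounds the average gradient norm by $2a+K$. The theorem follows because $\lambda\le(\lambda s^k)^{1/(k+1)}=\sigma b^{-\kappa}$. ∎

### A.2 Proof of Theorem 2

**Anticommuting matrices.** We need symmetric orthogonal $r\times r$ matrices $C_1,\dots,C_k$ that anticommute, where $r\le\min(n,2^k)$ is a power of two. For $k=1$, take $r=1$ and $C_1=1$.

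For $k\ge2$, the Hurwitz–Radon theorem [12, 15] provides $k-2$ anticommuting skew-symmetric orthogonal matrices $J_i$ of size $2^{\varphi(k-2)}$. Take
$$\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad\begin{pmatrix}0&J_i\\-J_i&0\end{pmatrix}.$$
Their size $r=2^{1+\varphi(k-2)}$ is at most $n$, by the minimality in (2). In both cases, $C(z)=\sum_iz_iC_i$ satisfies $C(z)^2=\|z\|^2I$.

**The instance.** We use one $r\times r$ block and one scalar entry. If $\ell\ge2$, place them in different layers. Otherwise $r<n$, and we place them along the diagonal of the single layer. The nuclear norm is additive over the two parts. Set
$$q=\frac1{32b},\qquad K=\frac{\sigma q^{-1/p}}4,\qquad\mu=\frac{Kq}4\ge\frac\lambda{512}.$$
Let $U$ have $k$ independent coordinates, each uniform on $[-\sigma/(2\sqrt{rk}),\sigma/(2\sqrt{rk})]$. Let $X$ be an independent Bernoulli($q$) variable. For a number $a>0$ chosen below, put
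$$g=(aI_r,\ \mu),\qquad\zeta=\big(C(U),\ K(X-q)\big).$$
Each part of $\zeta$ is centered and has $L^p$ norm at most $\sigma/2$.

Let $\chi(0)=0$ and $\chi'(u)=\min(1,\max(0,Lu/\|g\|^2))$. Define
$$F(W;\zeta)=\chi(\langle g,W\rangle)+\langle\zeta,W\rangle.$$
These losses are convex, and Assumptions 1 and 2 hold.

**The drift.** The momentum is $M_t=c_tg+Z_t$, where $c_t\in[0,1]$ and $Z_t$ is the moving average of the noise. By convexity,
$$\langle g,\mathrm{msign}(M_t)\rangle\le\|(c_t+1)g+Z_t\|_*-\|c_tg+Z_t\|_*\le\Phi(Z_t),$$
where $\Phi(Z)=\|2g+Z\|_*-\|g+Z\|_*$.

The function $\Phi$ is bounded and Lipschitz. The difference between $Z_t$ and its stationary version tends to zero. By the ergodic theorem, the averages of $\Phi(Z_t)$ converge almost surely to $\mathbb E\Phi(Z_\infty)$. Here $Z_\infty=\sum_iw_i\zeta_i$ has $B$ weights equal to $\beta^j/b$ for each lag $j\ge0$. In particular, $\sum w_i=1$ and $\sum w_i^2\ge1/(2b)$. Write $\Phi=\Phi_1+\Phi_2$ for the block and the scalar.

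The block of $Z_\infty$ is $C(z)$, where $z$ has independent, symmetric, log-concave coordinates of variance at least $s^2/(24rk)$. A log-concave density on the line is bounded by the reciprocal of its standard deviation. Hence
$$\mathbb P(\|z\|<2a)\le(20a\sqrt{rk}/s)^k.$$
When $\|z\|\ge2a$, we have $\Phi_1=a\operatorname{tr}C(z)/\|z\|$, which is odd in $z$. Since always $|\Phi_1|\le ra$,
$$\mathbb E\Phi_1\le ra\,(20a\sqrt{rk}/s)^k. \tag{4}$$

For the scalar, $\Phi_2\le\mu$ always, and $\Phi_2=-\mu$ when $\sum w_iX_i\le q/2$. Let $J\le4/(1-\beta)$ be the least positive integer with $\beta^J\le1/16$. With probability at least $1-JBq\ge7/8$, all $X_i$ with lag below $J$ vanish. The remaining sum has mean at most $q/16$, so it exceeds $q/2$ with probability at most $1/8$. Thus $\mathbb E\Phi_2\le-\mu/2$.

Choose $a$ so that the right side of (4) equals $\mu/4$. Then $\mathbb E\Phi(Z_\infty)\le-\mu/4$. Since $r\le2^k$,
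$$\|g\|\ge a\sqrt r=\Big(\frac{\mu s^k}{4\sqrt r\,(20\sqrt k)^k}\Big)^{1/(k+1)}\ge\frac c{\sqrt k}\,\sigma b^{-\kappa}$$
for an absolute constant $c$.

**Divergence.** Almost surely, the partial sums of $\Phi(Z_t)+\mu/8$ are bounded above by a finite $S\ge0$. Summation by parts gives
$$\langle g,W_T\rangle\ge\langle g,W_0\rangle-\eta_0S+\frac\mu8\sum_{t<T}\eta_t\to\infty.$$
Hence $f(W_t)\to\infty$, and $\nabla f(W_t)=g$ for all large $t$. ∎

### A.3 Proof of Proposition 4

**Bounded summands.** Suppose first that $\|\zeta_i\|\le1$ and $w_1,\dots,w_m\in[0,1]$, with no condition on $\sum w_i$. Let $\Sigma\preceq I$ be the covariance of $\zeta_i$, and let $\gamma_i$ be i.i.d. $\mathcal N(0,\Sigma)$. Put $Z_j=\sum_{i\le j}w_i\zeta_i$ and $G_j=\sum_{i\le j}w_i\gamma_i$. Define
$$\Gamma=\max_{j\le m}\ \sup_\Phi|\mathbb E\Phi(Z_j)-\mathbb E\Phi(G_j)|<\infty,$$
where $\Phi$ ranges over convex $1$-Lipschitz functions. We show that $\Gamma\le C$.

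Let $p_K$ be the density of $\mathcal N(0,K)$, and let $\Phi_K=\Phi*p_K$. Fix $a\ge1$. Set $v_i=\sum_{l>i}w_l^2$ and $K_i=a^2I+v_i\Sigma$. Smoothing by $p_{a^2I}$ costs at most $Ca$. Replacing the summands one at a time and using Taylor's formula gives
$$|\mathbb E\Phi(Z_m)-\mathbb E\Phi(G_m)|\le Ca+\sum_iw_i^3\,\mathbb E[T_i(\zeta_i)+T_i(\gamma_i)], \tag{5}$$
where $T_i(z)=\sup_y\mathbb E|\partial_z^3\Phi_{K_i}(Z_{i-1}+y)|$.

Write $|z|_i=\|K_i^{-1/2}z\|$. By convexity, $\partial_z^2\Phi$ is a nonnegative measure. Since $|\partial_zp_{K_i}|\le C|z|_i\,p_{2K_i}$, we get
$$|\partial_z^3\Phi_{K_i}|\le C|z|_i\,\partial_z^2\Phi_{2K_i}.$$

The function $\partial_z^2\Phi_{2K_i}$ is a signed mixture of translates of $\Phi$, with total absolute weight $\int|\partial_z^2p_{2K_i}|\le|z|_i^2$. Replacing $Z_{i-1}$ by $G_{i-1}$ in its expectation therefore costs at most $\Gamma|z|_i^2$. After the replacement, the expectation is $\partial_z^2\Phi_K(y)$ with $K=2K_i+\operatorname{Cov}(G_{i-1})\succeq K_0$. This is at most $\|z\|\int|\partial_zp_K|\le\|z\|\,|z|_0$. Thus
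$$T_i(z)\le C\|z\|\,|z|_i\,|z|_0+C\Gamma|z|_i^3.$$

Let $z$ be $\zeta_i$ or $\gamma_i$, and work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_l^2\le1$. Then $\mathbb E|z_l|^3\le2\sigma_l^2$. Also $\mathbb E|z|_j^2\le C/(1+v_j)$, because $K_j\succeq(1+v_j)\Sigma$. By Hölder's inequality, with boundedness for $\zeta_i$ and equivalence of Gaussian moments for $\gamma_i$,
$$\mathbb ET_i(z)\le\frac C{\sqrt{(1+v_i)(1+v_0)}}+C\Gamma\sum_l\frac{\sigma_l^2}{(a^2+v_i\sigma_l^2)^{3/2}}.$$

We have $w_i^3\le v_{i-1}-v_i\le1$, so the sum in (5) is at most
$$C\int_0^{v_0}\frac{dv}{\sqrt{(1+v)(1+v_0)}}+C\Gamma\sum_l\int_0^\infty\frac{\sigma_l^2\,dv}{(a^2+v\sigma_l^2)^{3/2}}\le C+\frac{C\Gamma}a.$$
The same argument applies to each initial segment of the weights. Hence $\Gamma\le Ca+C\Gamma/a$. Taking $a$ to be a large constant gives $\Gamma\le C$.

**Truncation.** In general, set $\zeta_i$ to zero when its norm exceeds $\sigma b^{1/p}$, and center the result to obtain $\zeta_i'$. Then
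$$\|\zeta_i'\|\le2\sigma b^{1/p},\qquad\mathbb E\|\zeta_i'\|^2\le\sigma^2,\qquad\mathbb E\|\zeta_i-\zeta_i'\|\le2\lambda.$$
Replacing $Z$ by $\sum w_i\zeta_i'$ costs at most $2\lambda$. After rescaling, the bounded case gives a further error of at most $C\sigma b^{1/p}/b=C\lambda$. The resulting Gaussian satisfies $\mathbb E\|G\|^2\le\sigma^2\sum w_i^2\le s^2$. ∎

### A.4 Proof of Theorem 5

By symmetry and convexity, every layer contributes a nonnegative amount. We keep only the layer in which $g$ has the largest operator norm $u$. Then $u\ge c\|g\|$, and we may assume $u>0$.

For a matrix $X$, let $\widehat X=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. Then $\operatorname{tr}|\widehat X|=2\|X\|_*$, and $\widehat g/u$ satisfies the hypotheses of Theorem 6.

Let $G(x)=\sum_{i=0}^kx_iG_i$, where the $G_i$ are independent copies of $G$. Put $S=\max(u,2\sqrt{k+1}\,s)$. By Markov's inequality, $H(x)=\widehat{G(x)}/S$ is $1$-Lipschitz with probability at least $1/2$. On that event, Theorem 6 with $\rho=u/S$ gives
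$$\int_{S^k}\big(\|G(x)+g\|_*+\|G(x)-g\|_*-2\|G(x)\|_*\big)\,dx\ge\frac{c_0u^{k+1}}{2S^k}\ge c\,\psi(u).$$
The integrand is always nonnegative. For each $x$, its expectation is $2(\mathbb E\|g+G\|_*-\mathbb E\|G\|_*)$. ∎

### A.5 Proof of Theorem 6

In this proof, $O(\cdot)$ hides constants depending only on $d$ and $n$. Put $\delta_j=(4d+4)^{j-d-1}$ for $0\le j\le d$. Choose $\xi,\gamma,c_0>0$ in this order, each sufficiently small in terms of $d$, $n$ and the earlier choices. Suppose for a contradiction that $\int h<c_0\rho^{k+1}$.

For a continuous family $X(x)$ of invertible symmetric matrices, let $\mathrm{Pos}(X)$ be the vector bundle of positive spectral subspaces. Families that are homotopic through invertible symmetric matrices have isomorphic bundles. A bundle is *stably trivial* if its direct sum with some trivial bundle is trivial. Over $S^0$, this means that its two fibers have equal dimension.

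**Step 1: Good points.** Define
$$A(x)=\frac{(H(x)+\rho g)^+-(H(x)-\rho g)^+}{2\rho}.$$
A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Together with the oddness of $H$, this gives
$$\|A(x)\|\le\sqrt d,\qquad\|A(x)-A(y)\|\le\operatorname{dist}(x,y)/\rho,\qquad A(x)+A(-x)=g. \tag{6}$$

For $\Lambda\ge\rho$, call $x$ *$\Lambda$-good* if some $y$ within distance $\xi\rho$ of $x$ has $h(y)\le\xi^2\rho^2/\Lambda$. Decreasing $\Lambda$ preserves goodness.

Take a maximal $2\xi\rho$-separated set of points that are not $\Lambda$-good. The open balls of radius $\xi\rho$ around them are disjoint, and each contributes at least $c(\xi\rho)^{k+2}/\Lambda$ to $\int h$. By the choice of $c_0$:

$$\text{the points that are not $\Lambda$-good lie in at most $\gamma^2\Lambda/\rho$ balls of radius $\rho$.} \tag{7}$$

A *low projection* of a symmetric matrix $X$ is a spectral projection of the form $\mathbf 1(|X|\le a)$. Let $x$ be $\Lambda$-good, with witness $y$, and let $R$ be an orthogonal projection. Suppose that some low projection $R_y$ of $H(y)$ satisfies $\|R_y-R\|\le2\xi$ and $\|H(y)R_y\|_{\rm op}\le\Lambda$. We claim that
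$$(RA(x)R)^2=(RgR)(RA(x)R)+O(\xi). \tag{8}$$

To see this, let $P=\mathbf 1(H(y)>0)$, which commutes with $R_y$. Put $g_y=R_ygR_y$ and $A_y=R_yA(y)R_y$. Lemma 7 gives $A_y=Pg_y+O(\xi)$. Transposing gives $A_y=g_yP+O(\xi)$. Hence
$$A_y^2=g_yPg_y+O(\xi)=g_yA_y+O(\xi).$$
Replacing $y$ by $x$ and $R_y$ by $R$ proves (8).

Applying (8) to an eigenvector gives the following consequence:

$$\text{each eigenvalue of $RA(x)R$ that is at least $1/8$ lies within $O(\xi)$ of $\operatorname{spec}(RgR)$.} \tag{9}$$

**Step 2: Charged boxes.** A uniformly random equator meets a given ball of radius $\rho$ with probability $O(\rho)$. By (7), some equator consists of $2$-good points. Identify one of its closed hemispheres with $[0,1]^k$ by a bi-Lipschitz map with constants $O(1)$. A *box* is the image of an axis-parallel box.

Consider a box $Q$, a scale $\Lambda\ge\rho$, an orthogonal projection $\Pi$ of rank $j$, and a number $\theta\ge1/4$. Call $(Q,\Lambda,\Pi,\theta)$ *charged* if the following hold.

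1. For each $y$ within distance $\rho$ of $Q$, some low projection $\Pi_y$ of $H(y)$ satisfies $\|\Pi_y-\Pi\|\le\xi$ and $\|H(y)\Pi_y\|_{\rm op}\le\Lambda$.
2. Every point of $\partial Q$ is $\Lambda$-good.
3. The distance from $\theta$ to $\operatorname{spec}(\Pi g\Pi)$ is at least $\delta_j$.
4. The bundle $E=\mathrm{Pos}(\Pi A\Pi-\theta I)$ is not stably trivial over $\partial Q$.

By conditions 1 and 3 and (9), at every $\Lambda$-good point of $Q$ the matrix $\Pi A\Pi$ has no eigenvalue within $7\delta_j/8$ of $\theta$. So $E$ is defined at all such points.

**Step 3: The hemisphere is charged.** Oddness gives $\|H\|\le\pi/2$. Take $\Lambda=2$ and $\Pi=\Pi_y=I$. Choose $\theta\in[1/4,3/4]$ at distance at least $\delta_d$ from $\operatorname{spec}(g)$. Conditions 1–3 hold.

Let $V$ be the spectral subspace of $g$ above $\theta$. Its dimension $r$ satisfies $1\le r\le n$. On the equator, (6) and (8) give $A(-x)A(x)=O(\xi)$.

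If this product were zero, $V$ would be the orthogonal sum of $E(x)$ and $E(-x)$. The map
$$E(x)\oplus E(-x)\to V,\qquad(v,v')\mapsto\operatorname{proj}_V(v+v')$$
would then be an isomorphism. This property is open in the triple $(A(x),A(-x),\theta)$. By (6) and condition 3, these triples lie in a compact set that depends only on $d$. The map is therefore an isomorphism once $\xi$ is small enough.

The map is unchanged when $x$ and $-x$ are exchanged, so it trivializes the bundle $E(x)\oplus E(-x)$ over $\mathbb{RP}^{k-1}$. Since $1\le r\le n<2^{1+\varphi(k-1)}$, Lemma 9 gives condition 4.

We next show that every charged tuple yields another one whose scale is at most $\Lambda/4$. This is a contradiction, because all scales are at least $\rho$.

**Step 4: Passing to a smaller box.** Let $(Q,\Lambda,\Pi,\theta)$ be charged. If $\Lambda\le\rho/\gamma$, then every point is $\Lambda$-good by (7). The bundle $E$ would extend over $Q$ and be trivial. Hence $\rho<\gamma\Lambda$.

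By (7), the points that are not $\Lambda$-good project onto a set of length $O(\gamma^2\Lambda)$ on each coordinate axis. We can therefore cut $Q$, along coordinate hyperplanes that avoid these points, into boxes of diameter at most $\gamma\Lambda$.

If $E$ were stably trivial on the boundary of every piece, its sum with a large trivial bundle would extend over every piece, and hence over $Q$. This contradicts condition 4. Choose a piece $Q'$ on whose boundary $E$ is not stably trivial.

Fix $x_0\in Q'$ and put $H_0=H(x_0)$. Every $y$ within distance $\rho$ of $Q'$ satisfies
$$\|H(y)-H_0\|\le2\gamma\Lambda. \tag{10}$$
By the pigeonhole principle, there is $\Lambda'=4^{-i}\Lambda$ with $1\le i\le d+1$ such that $|H_0|$ has no eigenvalue in $[\Lambda'/4,\Lambda')$. Since $\gamma$ is small, $\Lambda'\ge\rho$. Let $\Pi'=\mathbf 1(|H_0|\le\Lambda'/2)$, and let $j'$ be its rank.

Suppose that $j'\ge j$. Each $\Pi_y$ is a low projection of rank $j$. Weyl's inequality and (10) give
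$$\|H(y)\Pi_y\|_{\rm op}\le\Lambda'/4+2\gamma\Lambda\le\Lambda'.$$
Thus $(Q',\Lambda',\Pi,\theta)$ is charged.

**Step 5: Discarding the large eigenvalues.** Suppose now that $j'<j$. Choose $\theta'\in[\theta,\theta+\delta_j/2]$ at distance at least $\delta_{j-1}$ from $\operatorname{spec}(\Pi'g\Pi')$. We show that $(Q',\Lambda',\Pi',\theta')$ is charged.

Conditions 2 and 3 are immediate. For condition 1, take $\Pi_y'=\mathbf 1(|H(y)|\le\Lambda'/2)$. The spectral gap and (10) give $\|\Pi_y'-\Pi'\|=O(\gamma)\le\xi$.

For condition 4, put $\Pi_0=\Pi_{x_0}$. Both $\Pi_0$ and $\Pi'$ are low projections of $H_0$, so $\Pi'\preceq\Pi_0$. On $\partial Q'$, first move $\theta$ to $\theta'$, and then move $\Pi A\Pi$ linearly to $\Pi_0A\Pi_0$. Throughout, the spectrum stays at distance at least $\delta_j/4$ from the threshold. Therefore
$$E\cong\mathrm{Pos}(\Pi_0A\Pi_0-\theta'I).$$

Write $(A_{il})$ and $(g_{il})$ for the blocks of $A$ and $g$ on $\operatorname{ran}\Pi'\oplus\operatorname{ran}(\Pi_0-\Pi')$. Call a matrix function *nearly constant* if it varies by $O(\xi)$ on $\partial Q'$.

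The second summand is spanned by eigenvectors of $H_0$ whose eigenvalues have modulus at least $\Lambda'$. By Lemma 8, $A_{12}$ and $A_{22}$ are nearly constant. The $(1,2)$ block of (8) with $R=\Pi_0$ reads
$$A_{11}A_{12}=g_{11}A_{12}+g_{12}A_{22}-A_{12}A_{22}+O(\xi).$$
Thus $A_{11}A_{12}$ is nearly constant too.

Next use (8) and (9) with $R=\Pi'$. Both $g_{11}-\theta'I$ and $A_{11}-\theta'I$ have inverses of norm $O(1)$, and
$$A_{11}(A_{11}-\theta'I)=(g_{11}-\theta'I)A_{11}+O(\xi).$$
Multiplying by these inverses on the left and right gives
$$\theta'(A_{11}-\theta'I)^{-1}=(g_{11}-\theta'I)^{-1}A_{11}-I+O(\xi).$$
Hence $(A_{11}-\theta'I)^{-1}A_{12}$ is nearly constant. So is the Schur complement
$$S=A_{22}-\theta'I-A_{12}^T(A_{11}-\theta'I)^{-1}A_{12}.$$

The inverse of $S$ is a block of $(\Pi_0A\Pi_0-\theta'I)^{-1}$, so it has norm $O(1)$. The linear homotopy from $S$ to one of its values therefore stays invertible, and $\mathrm{Pos}(S)$ is trivial.

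Block elimination is a congruence by a unipotent triangular matrix, which can be deformed to the identity. It follows that, over $\partial Q'$,
$$E\cong\mathrm{Pos}(A_{11}-\theta'I)\oplus\mathrm{Pos}(S).$$
The first summand is $\mathrm{Pos}(\Pi'A\Pi'-\theta'I)$, and it cannot be stably trivial. (If $j'=0$, this is already a contradiction.) Condition 4 holds, which completes the proof. ∎

## Appendix B. Auxiliary Lemmas

The first two lemmas use the notation of Appendix A.5. At a given point, write $X_1=H+\rho g$ and $X_2=H-\rho g$.

**Lemma 7.** *Let $P=\mathbf 1(H>0)$. For every unit vector $v$,*
$$\|(A-Pg)v\|\le\rho^{-1}\sqrt{2h\,(\|Hv\|+\rho)}.$$

*Proof.* Since $\operatorname{tr}|H|=\operatorname{tr}((2P-I)H)$,
$$h=\sum_{i=1}^2\Big(\operatorname{tr}|X_i|-\operatorname{tr}((2P-I)X_i)\Big)=2\sum_{i=1}^2\Big(\operatorname{tr}((I-P)X_i^+)+\operatorname{tr}(PX_i^-)\Big).$$
All four traces are nonnegative. Thus $(I-P)(X_i^+)^{1/2}$ and $P(X_i^-)^{1/2}$ have norm at most $\sqrt{h/2}$. Also,
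$$\|(X_i^\pm)^{1/2}v\|^2\le v^T|X_i|v\le\|X_iv\|\le\|Hv\|+\rho.$$
The identity $X_i^+-PX_i=(I-P)X_i^++PX_i^-$ now gives
$$\|(X_i^+-PX_i)v\|\le\sqrt{2h(\|Hv\|+\rho)}.$$
Finally, $2\rho(A-Pg)=(X_1^+-PX_1)-(X_2^+-PX_2)$. ∎

**Lemma 8.** *Let $v,v'$ be unit eigenvectors of $H(x_0)$ with eigenvalues $\mu,\mu'$. Then*
$$(|\mu|+|\mu'|)\,\big|v^T(A(x)-A(x_0))v'\big|=O(\operatorname{dist}(x,x_0)+\rho).$$

*Proof.* At the point $x$, let $N=(|X_1|+|X_2|)/2$ and $D=(|X_1|-|X_2|)/(2\rho)=2A-g$. Then
$$ND+DN=\frac{X_1^2-X_2^2}{2\rho}=Hg+gH.$$
Put $H_0=H(x_0)$. We have $\|D\|=O(1)$ and $N=|H_0|+O(\operatorname{dist}(x,x_0)+\rho)$. Hence
$$|H_0|D(x)+D(x)|H_0|=H_0g+gH_0+O(\operatorname{dist}(x,x_0)+\rho).$$
Subtract the same equation at $x=x_0$, and multiply by $v^T$ on the left and $v'$ on the right. ∎

**Lemma 9.** *Let $E$ be a real vector bundle over $S^{k-1}$. Let $\pi_*E$ be the bundle over $\mathbb{RP}^{k-1}$ with fiber $E(x)\oplus E(-x)$. If $E$ is stably trivial and $\pi_*E$ is trivial of rank $r$, then $2^{1+\varphi(k-1)}$ divides $r$.*

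*Proof.* A stably trivial bundle has constant rank, so $r$ is even. This proves the case $k=1$.

In general, $E\oplus\mathbb R^m\cong\mathbb R^{r/2+m}$ for some $m$. The operation $\pi_*$ preserves direct sums. It sends the trivial line bundle to $1\oplus\mathcal L$, where $\mathcal L$ is the tautological line bundle. In $KO(\mathbb{RP}^{k-1})$, we obtain
$$r+m(1+\mathcal L)=(r/2+m)(1+\mathcal L).$$
That is, $(r/2)(\mathcal L-1)=0$. By Adams [1, Theorem 7.4], the reduced group $\widetilde{KO}(\mathbb{RP}^{k-1})$ is cyclic of order $2^{\varphi(k-1)}$ and is generated by $\mathcal L-1$. Hence $2^{\varphi(k-1)}$ divides $r/2$. ∎
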